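# Stochastic Linear Optimization with Low-Dimensional Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic linear optimization under bandit feedback, cost vectors are drawn independently from an unknown distribution $\pi$ on $\mathbb R^n$, and the learner sees only the cost of its own decision. Dani, Hayes and Kakade [2008] identified two prices for this limited feedback. On a curved decision set, the regret for a fixed problem grows like $\sqrt T$ instead of $\log T$. In the worst case, the regret acquires an extra factor polynomial in $n$.

We show that both prices are governed by the fractal dimension of the costs, and we find the threshold for each. On the sphere, over distributions of Minkowski dimension at most $s$, the optimal regret exponent for a fixed problem is $0$ for $s\le 2/3$, is $3/2-1/s$ for $2/3\le s\le1$, and is $1/2$ for $s\ge1$. One algorithm attains all these exponents without knowing $s$ or the support of $\pi$. Below dimension $2/3$, the regret is logarithmic on the sphere, with a leading constant independent of $n$, and bounded regret is achievable on every polytope. Whenever the support has dimension less than one, the full information worst case rate is achievable on every convex decision set. This fails at dimension one. None of these results requires the observed costs to have small variance. The main tool is an estimator, defined through a single-server queue, which turns one scalar cost into an unbiased estimate of the whole cost vector with almost no increase in norm.

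## 1 Introduction

In the bandit problem of Robbins [1952], a decision maker learns about an option only by paying for it. Lai and Robbins [1985] showed that the total payment must grow logarithmically with time, even when the problem is held fixed. For linear costs, following Auer [2002], Dani et al. [2008] showed that it can be much larger: on a circle, the regret for a fixed problem can be of order $\sqrt T$. A learner who sees entire cost functions has logarithmic regret on the same set [Huang et al., 2017].

We study the basic model which motivates Dani et al. [2008]. On each round, a linear cost function is drawn from an unknown distribution $\pi$ and evaluated at the learner's decision. For example, the decision may be a mixture of treatments, and the cost function the response of a randomly arriving patient. Their lower bound uses a wider model, with $\pm1$-valued costs that are linear only in expectation. It therefore leaves open which distributions over linear functions force the learner to pay.

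The question is natural when the randomness is structured. A population may consist of finitely many unknown types, or of types that split into ever closer subtypes. For instance, suppose $c=\sum_{i\ge0}\theta^i\xi_i$, where the $\xi_i$ are independent and uniform on $b$ unknown vectors. Then $\pi$ has dimension at most $\ln b/\ln(1/\theta)$. Such a distribution can have no atoms, and every decision can have a cost of constant variance.

### 1.1 Summary of Results and Comparison to Previous Work

First, we determine the optimal regret exponent for a fixed problem on the sphere. Over distributions of dimension at most $s$, it is

$$\gamma(s)=\begin{cases}0& s\le 2/3,\\ 3/2-1/s& 2/3\le s\le 1,\\ 1/2& s\ge1.\end{cases}$$

With additive Gaussian noise, the rate on the sphere is $n\sqrt T$ [Rusmevichientong and Tsitsiklis, 2010]. Linear cost functions allow a better dependence on $n$ [Bubeck et al., 2012], and Ezer et al. [2026] give variance dependent bounds in our model. These bounds remain of order $\sqrt T$. Lumbreras and Tomamichel [2024] obtain polylogarithmic regret on the sphere when the noise vanishes at the optimal decision. We make no such assumption.

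Second, for $s<2/3$ we obtain bounded regret on every polytope. For the simplex, this says that allowing mixed decisions removes the logarithmic growth of Lai and Robbins.

Third, when the support of $\pi$ has dimension less than one, we recover the full information worst case guarantee on every convex set. Without assumptions on the noise, the optimal rate over all decision sets is $n\sqrt T$ [Dani et al., 2008; Shamir, 2015; Wang, 2026].

If the support were *known* and had dimension less than one, a random projection would determine the cost vector almost surely [Barański et al., 2020]. Our difficulty is that the support must be learned, from finitely many projections in nearly optimal directions. This is what produces the threshold $2/3$.

Several ingredients have precedents. Our estimator extends the one-point gradient estimator of Flaxman et al. [2005]. The function it differentiates follows the construction of Lipschitz functions from thin strips by Alberti et al. [2005]. To learn the support, we use the transversality estimate behind projection theorems [Kaufman, 1968] and a covering argument of Cartan type. The lower bound uses Poissonization and moment matching, as in Wu and Yang [2016].

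### 1.2 The Price of Bandit Information

With full information, the worst case regret is $O(\sqrt{nT})$ in general, $O(\sqrt{T\log n})$ on the simplex, and $O(\sqrt T)$ on a ball. For supports of dimension less than one and large $T$, we obtain each of these bounds from bandit feedback, with absolute constants. On the other hand, noise along a single line segment can raise the regret by a factor of order $n$.

The two prices thus disappear at different points. Between dimensions $2/3$ and $1$, the worst case price is a constant, while the price for a fixed problem can be a power of $T$.

Our results are statistical. The procedure that learns the support takes time exponential in $n$, and the lower order terms depend on $n$.

## 2 Preliminaries

Let $D\subset\mathbb R^n$, $n\ge2$, be a compact decision set of full rank. We measure cost vectors by
$$\|c\|=\max_{x\in D}|c\cdot x|.$$
Write $B(c,r)$ for closed balls in this norm, and let $\Theta=B(0,1)$. The Euclidean norm is $|\cdot|$, and $\dagger$ denotes transposition. The two norms agree when $D$ is the unit sphere.

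The cost vectors $c_1,c_2,\dots$ are drawn independently from a distribution $\pi$ on $\Theta$, with support $S$ and mean $\mu$. On round $t$, the learner chooses $x_t\in D$, possibly at random, and observes $c_t\cdot x_t$. If $x^*$ minimizes $\mu\cdot x$ over $D$, the regret is
$$R_T=\sum_{t=1}^T\mu\cdot(x_t-x^*).$$
On the sphere we may assume $\mu\ne0$, and then
$$\mu\cdot(x-x^*)=\tfrac12|\mu|\,|x-x^*|^2.\tag{1}$$

We use two conditions, each with parameters $s>0$ and $K\ge1$.

* **(M)** $\pi(B(c,r))\ge r^s/K$ for all $c\in S$ and $0<r\le1$.
* **(C)** For all $0<r\le1$, the set $S$ is covered by at most $Kr^{-s}$ balls of radius $r$ centered in $\Theta$.

The *dimension* $\dim\pi$ is the infimum of those $s$ for which (M) holds with some $K$. This is the upper Minkowski dimension of a measure [Falconer et al., 2023]. Condition (C) concerns only the support. By a packing argument, (M) at scale $r/2$ implies (C) at scale $r$, with constant $2^sK$.

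Let $\tau(D)$ be the type 2 constant of $\|\cdot\|$. This is the least $\tau$ such that $\mathbb E\|\sum_i\pm v_i\|^2\le\tau^2\sum_i\|v_i\|^2$ for all finite families $(v_i)$, with independent random signs. With full information, following the leader has regret $O(\tau(D)\sqrt T)$, by symmetrization. We always have $1\le\tau(D)\le\sqrt n$. For the unit ball $\tau=1$, and for the simplex $\tau=O(\sqrt{\log n})$.

Let $w_1(a)\propto\exp(-1/(1-a^2))$ be a probability density on $(-1,1)$. Its score $w_1'/w_1$ has finite moments of all orders. We write $I\ge1$ for the second moment of the score, and $w$ for the product density on a cube. The letter $C$ denotes absolute constants.

## 3 Main Results

### 3.1 The Algorithm

The learner makes small random perturbations of its current decision. A *window* is an injective affine map
$$x(u)=x_0+Mu,\qquad u\in[-1,1]^d,$$
such that each $x(u)$ is a decision multiplied by a scalar in $(0,2]$. To *probe* $u$ is to play that decision and rescale the observed cost, obtaining $y=c_t\cdot x(u)$. A window defines the pseudometric
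$$\operatorname{dist}(c,c')=\max_u|(c-c')\cdot x(u)|\le2\|c-c'\|.$$

A *codebook* is a finite list of pairs $(g_j,\rho_j)$ with $g_j\in\Theta$ and $\rho_j>0$. Its *length* is $L=\sum_j2\rho_j$. It *covers* $c$ if $\operatorname{dist}(c,g_j)<\rho_j$ for some $j$. The *default* codebook $\{(0,3)\}$ covers all of $\Theta$.

One could try to decode $y$ by returning a codeword whose cost is close to $y$. This is biased, because distant codewords can have nearly equal costs. We resolve these collisions with a queue.

Given $u$, regard codeword $j$ as a job of size $2\rho_j$ which arrives at time
$$\alpha_j(u)=g_j\cdot x(u)-\rho_j.$$
A single server works at unit speed whenever unfinished work is present. Let $\phi(u,y)\in[0,L]$ be the total work done by time $y$. If the server is busy at time $y$, let $\lambda(u,y)$ be the vector $g_j$ whose arrival began the current busy period, with ties broken by index. If it is idle, let $\lambda(u,y)=0$. After probing $u\sim w$ and obtaining $y$, our estimate of the cost vector is
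$$\widehat c=\lambda(u,y)-\phi(u,y)\,M(M^\dagger M)^{-1}\nabla\ln w(u).\tag{2}$$
The first term lies in $\Theta$. The second is small when $L$ is small compared with the window. We will see that it cancels the bias of the first exactly.

Codebooks are learned as follows.

> **Survey($m$).** Let $k=\lceil12n\ln m\rceil$. Draw $u_1,\dots,u_k$ independently and uniformly from the cube, and probe each $\lfloor m/k\rfloor$ times. For each power of two $r\in[m^{-2},1]$:
>
> 1. Take a fixed $r$-net $G_r\subset\Theta$ with at most $(3/r)^n$ points.
> 2. Call $g\in G_r$ *plausible* if, for every $i$, the number $g\cdot x(u_i)$ is within $6r$ of a value obtained at $u_i$.
> 3. Output a shortest codebook $\mathcal C_r$, with centers in $G_r$ and radii in $\{8r,16r,32r,\dots\}$, such that every plausible $g$ has $\operatorname{dist}(g,g_j)\le\rho_j/2$ for some $j$.

To *test* codebooks on $m$ probes, draw $m$ independent points $u\sim w$ and probe them. A codebook *passes* if its server is busy at every resulting pair $(u,y)$.

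> **Algorithm 3.1: QueueLeader** (for the unit sphere)
>
> Choose any $\widehat x\in D$. For $m=16,32,64,\dots$, put $m'=\lfloor m/\log_2m\rfloor$ and run the following phase.
>
> 1. For $\varepsilon=1/m,\,2/m,\,4/m,\dots$ up to $m^{-1/4}$, use the window $x(u)=\widehat x+\varepsilon u/(2\sqrt n)$, $u\in[-1,1]^n$. Run Survey($m'$) and test its codebooks on $m'$ fresh probes. As soon as one with $L\le\varepsilon^2\sqrt m$ passes, keep it and its window, and go to step 3.
> 2. If none was kept, use $\varepsilon=m^{-1/4}$ and the default codebook.
> 3. Make $m$ independent probes $u\sim w$, and let $\bar\mu$ be the average of the estimates (2).
> 4. Replace $\widehat x$ by a minimizer of $\bar\mu\cdot x$ over $D$.

The exponent can be anticipated as follows. A survey of $m$ rounds resolves $S$ into about $m$ pieces of size $m^{-1/s}$, so $L\approx m^{1-1/s}$. Perturbations of size $\varepsilon$ cost $m\varepsilon^2$, and the second term of (2) costs $(L/\varepsilon)^2$. Balancing the two gives $L\sqrt m\approx m^{3/2-1/s}$.

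### 3.2 Upper Bounds

Our first bound allows the low-dimensional structure to be blurred below a scale $r_0$.

**Theorem 3.1.** *(Problem Dependent Upper Bound for Spheres) Let $D$ be the unit sphere. For every $\pi$, QueueLeader has $\mathbb ER_T=O(\sqrt T)$. Suppose further that (M) holds at all scales $r\ge r_0$, where $1/2\le s<1$ and $0\le r_0\le1/2$. Then for all $T\ge2$,*
$$\mathbb ER_T\le\frac{C\ln T}{|\mu|}+C'\Big(1+\big(T^{3/2-1/s}+r_0^{1-s}\sqrt T\big)\ln^5T\Big),$$
*where $C$ is absolute and $C'$ depends only on $n,s,K,|\mu|$. In particular, if $\dim\pi<2/3$, then $\mathbb ER_T\le C\ln T/|\mu|+O(1)$.*

Condition (M) for one exponent implies it for all larger exponents, so dimensions below $1/2$ are included.

**Theorem 3.2.** *(Problem Dependent Upper Bound for Polytopes) Let $D$ be a convex polytope. There is an algorithm, depending only on $D$, such that $\sup_T\mathbb ER_T<\infty$ whenever $\dim\pi<2/3$.*

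The next bound needs only the condition on the support.

**Theorem 3.3.** *(Problem Independent Upper Bound) Let $D$ be convex and $s<1$. For all $T\ge T_0(n,s,K)$, there is an algorithm such that every $\pi$ satisfying (C) has*
$$\mathbb ER_T\le C\,\tau(D)\sqrt T,$$
*where $C$ is absolute.*

### 3.3 Lower Bounds

To rule out a better rate for a fixed problem, the hard distribution must not change with the horizon.

**Theorem 3.4.** *(Problem Dependent Lower Bound) Let $D$ be the unit sphere and $2/3<s\le1$. For every algorithm, even one that is told $T$, there is a single distribution $\pi$, satisfying (M) with $K=4$, such that*
$$\limsup_{T\to\infty}\frac{\ln\mathbb ER_T}{\ln T}\ge\frac32-\frac1s.$$

Together, Theorems 3.1 and 3.4 give the characterization announced in the Introduction. On the sphere, for every $s\ge0$,
$$\min_{\text{algorithms}}\ \sup_{\dim\pi\le s}\ \limsup_{T\to\infty}\frac{\ln(1+\mathbb ER_T)}{\ln T}=\gamma(s).$$
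We do not know whether the exponent is the same if (M) is weakened to (C).

Finally, the restriction $s<1$ in Theorem 3.3 is necessary. The example, which places the noise in a constant coordinate, is essentially that of Shamir [2015].

**Theorem 3.5.** *(Problem Independent Lower Bound) Let $D=\{(1,z):z\in\mathbb R^{n-1},\,|z|\le1\}$, so that $\tau(D)\le\sqrt2$. For every algorithm and every $T\ge n^2$, some $\pi$ supported on a line segment has $\mathbb ER_T\ge(n-1)\sqrt T/(16\sqrt I)$.*

## 4 Upper Bound Analysis

The upper bounds rest on two theorems, both proved in the Appendix. The first says that (2) is unbiased for every covered cost vector, however often the codewords collide.

**Theorem 4.1.** *(Reconstruction) Fix a window, a codebook and $c\in\Theta$. Let $u\sim w$ and $y=c\cdot x(u)$. Then*
$$M^\dagger\,\mathbb E\,\widehat c=\operatorname{Prob}(\text{the server is busy at time }y)\;M^\dagger c.$$
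*If the codebook covers $c$, the server is busy at time $y$ for every $u$.*

Let $q$ denote the probability that the server is idle when $c\sim\pi$ and $u\sim w$. By the theorem, the bias $\mathbb E\widehat c-\mu$ agrees, as a linear function on the range of $M$, with $-\mathbb E[c\,\mathbf 1\{\text{idle}\}]$. This vector has norm at most $q$.

The second theorem says that a short codebook can be learned inside any window, however small.

**Theorem 4.2.** *(Short Codebooks) Fix a window, $m\ge m_0(n)$, and a power of two $r\in[m^{-2},1]$. Suppose $S$ is covered by $N$ balls of radius $r$ centered in $\Theta$. With probability at least $1-m^{-4}$, the codebook $\mathcal C_r$ from Survey($m$) has the following properties.*

1. *Its length is at most $CnNr\ln m$.*
2. *It covers every $c\in S$ with $\pi(B(c,2r))\ge4k^2/m$. In particular, $q\le4k^2N/m$.*

We now derive the upper bounds.

*Proof of Theorem 3.1.* Here $O(\cdot)$ may depend on $n,s,K,|\mu|$. Step 1 tries at most $\log_2m$ windows, so phase $m$ lasts between $m$ and $3m$ rounds. Let $\varepsilon_m$, $q_m$ and $\bar\mu_m$ be the values in step 3.

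The codebook in that step has $L\le6\varepsilon_m^2\sqrt m$. Hence, conditionally on the window and codebook,
$$\mathbb E|\widehat c|^2\le2+2L^2\cdot\frac{4n}{\varepsilon_m^2}\cdot nI\le 2+Cn^2m\varepsilon_m^2 .$$
Since $M$ is invertible, Theorem 4.1 gives
$$\mathbb E|\bar\mu_m-\mu|^2\le\frac2m+\mathbb Eq_m^2+Cn^2\,\mathbb E\varepsilon_m^2.\tag{3}$$

A codebook with idle probability $q$ passes its test with probability $(1-q)^{m'}$, and $q^2(1-q)^{m'}\le(m')^{-2}$. There are $O(\ln^2m)$ candidates, and the default has $q=0$. Thus
$$m\,\mathbb Eq_m^2=O(m^{-1}\ln^4m).\tag{4}$$

Every decision in phase $m$ is within $\varepsilon_m$ of $\widehat x$. After the first phase, $|\widehat x-x^*|\le2|\bar\mu_{m/2}-\mu|/|\mu|$. By (1), the expected regret of phase $m$ is at most
$$3m\Big(\frac{4\,\mathbb E|\bar\mu_{m/2}-\mu|^2}{|\mu|}+\mathbb E\varepsilon_m^2\Big).$$
Summing over phases and using (3) and (4),
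$$\mathbb ER_T\le\frac{C\ln T}{|\mu|}+O\Big(1+\sum_{m\le2T}m\,\mathbb E\varepsilon_m^2\Big),\tag{5}$$
where $m$ runs over the phases. Since $\varepsilon_m^2\le m^{-1/2}$, the first assertion follows.

For the second, take $m$ large, and let $k$ be the parameter of Survey($m'$). Let $r$ be the least power of two with
$$r\ge\max\{2r_0,\ (4Kk^2/m')^{1/s}\}.$$
As $s\ge1/2$, we have $r\in[(m')^{-2},1]$. By (M), we may take $N\le K(2/r)^s$, and every $c\in S$ meets the mass condition in Theorem 4.2. So, except with probability $O(m^{-3})$, every survey in the phase produces a codebook with $q=0$ and length at most
$$L_m=O\big((m^{1-1/s}+r_0^{1-s})\ln^4m\big).$$
On this event, a value $\varepsilon$ can be rejected only if $\varepsilon^2\sqrt m<L_m$. Either $\varepsilon_m=1/m$, or some value at least $\varepsilon_m/2$ was rejected. Therefore
$$m\,\mathbb E\varepsilon_m^2\le4L_m\sqrt m+O(1/m).$$
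Substituting in (5) gives the stated bound. When $s<2/3$ and $r_0=0$, the sum in (5) converges. $\square$

The other two upper bounds use windows inside a compact convex set $A\subset D$. Let $d\ge1$ be the affine dimension of $A$. By John's theorem, there are $z_0$ and an $n\times d$ matrix $M_0$ with
$$z_0+M_0[-1,1]^d\subset A\subset z_0+M_0\{a:|a|\le d^{3/2}\}.$$
For $\widehat x\in A$ and $0<\varepsilon\le1$, use the window
$$x(u)=(1-\varepsilon)\widehat x+\varepsilon(z_0+M_0u).\tag{6}$$

**Lemma 4.3.** *Fix the window (6) and a codebook. Let $\bar\mu$ be the average of $m$ independent estimates (2), and let $\mathcal E=\max_{x,x'\in A}(\bar\mu-\mu)\cdot(x-x')$. Then, for all $p\ge2$,*
$$\mathbb E\mathcal E\le2q+\frac{4\tau(D)+C_nL/\varepsilon}{\sqrt m},\qquad(\mathbb E\mathcal E^p)^{1/p}\le2q+C_{n,p}\frac{1+L/\varepsilon}{\sqrt m}.$$

*Proof.* Put $V=\phi\,\nabla\ln w$, and let bars denote sample averages. Each difference $x-x'$ equals $Ma/\varepsilon$ for some $a$ with $|a|\le2n^{3/2}$. By (2) and Theorem 4.1,
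$$\mathcal E\le2q+2\|\bar\lambda-\mathbb E\lambda\|+\frac{2n^{3/2}}{\varepsilon}\,|\bar V-\mathbb EV|.$$
Since $\|\lambda\|\le1$, symmetrization gives $\mathbb E\|\bar\lambda-\mathbb E\lambda\|\le2\tau(D)/\sqrt m$. The other bounds follow from the Marcinkiewicz–Zygmund inequality, applied coordinatewise. Here we use that $|V|\le L|\nabla\ln w|$, and that $\|\cdot\|$ is within a factor $\sqrt n$ of a Euclidean norm. $\square$

*Proof of Theorem 3.2.* Use phases $m=16,32,\dots$, with the window (6), $A=D$ and $\varepsilon=1/(m\ln^2m)$. In each phase, run Survey($m$) and test on $m$ probes. Keep the shortest passing codebook, counting the default as a candidate. Compute $\bar\mu$ from $m$ further probes, and replace $\widehat x$ by a vertex minimizing $\bar\mu\cdot x$.

Condition (M) holds for some $s\in[1/2,2/3)$. As above, except with probability $O(m^{-4})$, some candidate has $q=0$ and length $O(m^{1-1/s}\ln^4m)$. The kept codebook is then at least as short. The probability that any candidate with $q>m^{-1/2}$ passes is $O(e^{-\sqrt m}\ln m)$.

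Outside these events, Lemma 4.3 bounds every $L^p$ norm of $\mathcal E$ by $O(m^{-1/2}+m^{3/2-1/s}\ln^6m)$, which decays polynomially. Let $\Delta>0$ be the least gap of a suboptimal vertex; if there is none, the regret is zero. Markov's inequality with large $p$ gives $\operatorname{Prob}(\mathcal E\ge\Delta)=O(m^{-4})$.

When $\mathcal E<\Delta$, the new vertex is optimal. So phase $m$ has expected regret at most
$$3m\big(2\varepsilon+O(m^{-4})\big)=O(\ln^{-2}m).$$
This is summable over powers of two. $\square$

*Proof of Theorem 3.3.* All estimates below are uniform over $D$ and $\pi$, given $n,s,K$. Put $\beta=(1-s)/16$. Start with $A=D$ and any $\widehat x\in D$, and let $m$ run through the powers of two that are at least $T^{1/3}$.

In phase $m$, use the window (6) with $\varepsilon=m^{-2\beta}$. Run Survey($m$), keep the codebook $\mathcal C_r$ with $m^{-1/4}\le r<2m^{-1/4}$, and compute $\bar\mu$ from $m$ further probes. Then replace $\widehat x$ by a minimizer of $\bar\mu\cdot x$ over $A$, and replace $A$ by
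$$\{x\in A:\bar\mu\cdot(x-\widehat x)\le m^{\beta-1/2}\}.$$

By (C) and Theorem 4.2, with probability at least $1-m^{-4}$,
$$L=O(m^{-4\beta}\ln m),\qquad q=O(m^{-3/4}\ln^2m).$$
Given such a codebook, Lemma 4.3 yields
$$\mathbb E\mathcal E\le\frac{4\tau(D)+o(1)}{\sqrt m},\qquad\operatorname{Prob}(\mathcal E>m^{\beta-1/2})=O(m^{-4}).$$
Say that a phase fails if its codebook violates these bounds or if $\mathcal E>m^{\beta-1/2}$. The probability of any failure is $O(T^{-4/3})$, so failures contribute $o(1)$ to the expected regret.

Until the first failure, $x^*$ remains in $A$. Moreover, after phase $m$, the point $\widehat x$ has gap at most $\mathcal E$, and every point of the new $A$ has gap at most $2m^{\beta-1/2}$. The next phase has $4m$ rounds, so it contributes at most
$$4m\Big(\frac{4\tau(D)+o(1)}{\sqrt m}+2m^{-\beta-1/2}\Big)=\big(16\tau(D)+o(1)\big)\sqrt m.$$
The first phase costs $O(T^{1/3})$. Summing the geometric series and using $\tau(D)\ge1$ finishes the proof. $\square$

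## 5 Lower Bound Analysis

We build the distribution in Theorem 3.4 by successive small perturbations. Each places many atoms on two short parallel segments, whose projections overlap in the optimal direction. To locate the optimum accurately, the learner must find out which segment carries more mass. It can separate the two projections only by playing away from the optimum.

An atom that is drawn twice could reveal its segment at almost no cost. We choose the weights of the atoms so that these repetitions carry almost no information. The result is the following lemma, proved in the Appendix.

**Lemma 5.1.** *Let $D$ be the unit sphere, $2/3<s\le1$ and $0<\gamma<3/2-1/s$. Fix an algorithm, a finitely supported $\pi_0$ with nonzero mean, and $p,h\in(0,1/4]$. For all sufficiently large $T$, there is a finitely supported distribution $\pi_1$ on $B(0,2h)$ such that:*

1. *$\pi_1(B(c,r))\ge\min\{r^s/p,\,1/4\}$ for every atom $c$ of $\pi_1$ and every $r>0$;*
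2. *on $(1-p)\pi_0+p\pi_1$, the algorithm has $\mathbb ER_T\ge T^\gamma$.*

*Proof of Theorem 3.4.* Let $\pi^{(0)}$ put mass $1/2$ at the origin and mass $1/2$ at a unit vector. Choose positive numbers $\gamma_k\uparrow3/2-1/s$, and set $p_1=1/16$.

At stage $k$, choose $h_k$ with $(2h_k)^s\le p_k/4$. Apply Lemma 5.1 to $\pi^{(k-1)}$, $p_k$, $h_k$ and $\gamma_k$. This gives a horizon $T_k\ge k$ and a distribution
$$\pi^{(k)}=(1-p_k)\pi^{(k-1)}+p_k\pi_{1,k}$$
on which $\mathbb ER_{T_k}\ge T_k^{\gamma_k}$. Set $p_{k+1}=\min\{p_k/2,\,T_k^{-3}\}$. Since $\sum_kp_k\le1/8$, every mean has norm at least $7/16-1/8>0$, so the construction can continue.

The sequence converges in total variation to a distribution $\pi$ within $2T_k^{-3}$ of $\pi^{(k)}$. A change of size $\eta$ in total variation moves the mean by at most $2\eta$, and the law of the first $T$ costs by at most $T\eta$. It therefore changes $\mathbb ER_T$ by $O(T^2\eta)$. Hence $\mathbb ER_{T_k}\ge T_k^{\gamma_k}-o(1)$ under $\pi$.

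It remains to verify (M). Since $h_k\to0$, the support of $\pi$ consists of the two original atoms and the atoms of the $\pi_{1,k}$. Each original atom retains mass at least $7/16$. Let $c$ be an atom of $\pi_{1,k}$. If $r\ge2h_k$, then $B(c,r)$ contains the origin. If $r<2h_k$, then
$$\pi(B(c,r))\ge\tfrac78\min\{r^s,\,p_k/4\}=\tfrac78r^s.$$
Thus (M) holds with $K=4$. $\square$

# Appendix

## 6 Upper Bound Proofs

### 6.1 Proof of Theorem 4.1

We first claim that
$$\phi(u,y)=\min_J\Big\{\sum_{j\notin J}2\rho_j+\max_{j\in J}\big(y-\alpha_j(u)\big)_+\Big\},\tag{7}$$
where $J$ ranges over sets of jobs and an empty maximum is zero. For any $J$, the work done on jobs outside $J$ is at most their total size. The work done on jobs in $J$ is at most the time elapsed since the first of them arrived. Equality holds when $J$ consists of the jobs that do not belong to a completed busy period. This proves (7), and shows that
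$$f(u)=\phi(u,\,c\cdot x(u))$$
is Lipschitz.

Consider the finitely many affine functions $c\cdot x(u)$ and $\alpha_j(u)+\sum_{i\in J}2\rho_i$. After removing finitely many hyperplanes, the cube splits into cells on which every comparison between these functions has a fixed outcome, possibly equality. On each cell the following are therefore fixed: whether the server is busy at time $c\cdot x(u)$, which job began the current busy period, and which jobs belong to completed busy periods.

On a cell where the server is idle, $f$ is constant. On a cell where job $j$ began the current busy period,
$$f(u)=\text{constant}+c\cdot x(u)-\alpha_j(u)=\text{constant}+(c-g_j)\cdot x(u).$$
Thus, almost everywhere,
$$\nabla f=M^\dagger\big(c\,\mathbf 1\{\text{busy}\}-\lambda\big).$$
Since $f$ is Lipschitz and $w$ vanishes on the boundary of the cube, integration by parts gives $-\mathbb E[f\,\nabla\ln w]=\mathbb E\nabla f$. Multiplying (2) by $M^\dagger$, we obtain
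$$M^\dagger\mathbb E\widehat c=M^\dagger\mathbb E\lambda+\mathbb E\nabla f=\operatorname{Prob}(\text{busy})\,M^\dagger c.$$

Finally, if $\operatorname{dist}(c,g_j)<\rho_j$, then $\alpha_j(u)<y<\alpha_j(u)+2\rho_j$. At time $y$, job $j$ has arrived and cannot have been finished, so the server is busy. $\square$

### 6.2 Proof of Theorem 4.2

We begin with a transversality estimate.

**Lemma 6.1.** *If $u$ is uniform on the cube and $\delta>0$, then*
$$\operatorname{Prob}\big(|(g-g')\cdot x(u)|\le\delta\big)\le\frac{4n\delta}{\operatorname{dist}(g,g')}.$$

*Proof.* Write $(g-g')\cdot x(u)=z_0+z\cdot u$. Then $R:=\operatorname{dist}(g,g')=|z_0|+\sum_i|z_i|$, and we may assume $\delta<R/2$. If $\sum_i|z_i|\le R/4$, then $|z_0+z\cdot u|\ge R/2$ everywhere, and the probability is zero. Otherwise some $|z_i|\ge R/(4n)$. Conditionally on the other coordinates of $u$, the probability is at most $\delta/|z_i|$. $\square$

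Take $m$ large enough that $|G_r|\le m^{3n}$ and $\lfloor m/k\rfloor\ge m/(2k)$.

*Coverage.* Suppose $g\in G_r$ has $\pi(B(g,3r))\ge4k^2/m$. For each $i$, the probability that no cost vector drawn while probing $u_i$ lies in this ball is at most $e^{-2k}$. A cost vector in the ball gives a value within $6r$ of $g\cdot x(u_i)$. So all such $g$ are plausible, except with probability $km^{3n}e^{-2k}$.

On this event, let $c\in S$ have $\pi(B(c,2r))\ge4k^2/m$, and choose $g\in G_r$ with $\|g-c\|\le r$. Then $g$ is plausible. Hence, for some $j$,
$$\operatorname{dist}(c,g_j)\le2r+\rho_j/2<\rho_j,$$
and $c$ is covered. If one of the $N$ balls contains an uncovered point $c\in S$, it lies inside $B(c,2r)$ and so has mass below $4k^2/m$. Theorem 4.1 now gives $q\le4k^2N/m$.

*Length.* Let $s_1,\dots,s_N$ be the centers of the $N$ balls. For uniform $u$, put
$$P(g)=\operatorname{Prob}\big(|(g-s_l)\cdot x(u)|\le8r\text{ for some }l\big).$$
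If $g$ is plausible, this event occurs at each of $u_1,\dots,u_k$. So every plausible $g$ has $P(g)\ge1/2$, except with probability $m^{3n}2^{-k}$.

For such a $g$, let $N_i(g)$ count the indices $l$ with $\operatorname{dist}(g,s_l)\le2^ir$. All distances are at most $4$, so we need only $0\le i\le i_0:=\log_2(4/r)$. By Lemma 6.1,
$$\frac12\le P(g)\le\sum_{i=0}^{i_0}64n\,2^{-i}N_i(g).$$
Hence there is an index $i$ for which the radius $R(g)=2^ir$ satisfies
$$R(g)\le128n(i_0+1)\,r\,N_i(g).\tag{8}$$

Go through the plausible points in decreasing order of $R(g)$. Keep a point if its closed $\operatorname{dist}$-ball of radius $R(g)$ is disjoint from the balls of the points already kept. Every plausible point is then within $2R(g_j)$ of some kept point $g_j$. So the pairs $(g_j,8R(g_j))$ form a codebook that is admissible in step 3 of Survey.

The kept balls contain disjoint sets of centers $s_l$. By (8), the length of this codebook is at most
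$$16\cdot128n(i_0+1)\,rN\le CnNr\ln m,$$
and $\mathcal C_r$ is no longer.

Since $k\ge12n\ln m$, the two failure probabilities sum to at most $m^{-4}$ for large $m$. $\square$

## 7 Lower Bound Proofs

### 7.1 Proof of Lemma 5.1

Choose coordinates in which $\pi_0$ has mean $-be_1$, with $b>0$. The distribution $\pi_1$ will lie in the span of $e_1$ and $e_2$. All limits below are as $T\to\infty$.

**Parameters.** Choose $s'\in(0,s)$ and $\eta\in(0,1)$ with
$$\tfrac12-(1+\eta)(1/s'-1)>\gamma.$$
Set
$$N=\lceil T^{1+\eta}\rceil,\qquad J=\lceil2/\eta\rceil,\qquad\ell=N^{1-1/s'},\qquad\delta^2=\frac{\ell}{\sqrt T\ln T}.$$
Then $\ell\to0$ and $\delta\to0$, while $N\delta^2\to\infty$ and $T\delta^2/T^\gamma\to\infty$. Let $v_1,\dots,v_J$ solve the Vandermonde system
$$\sum_{l=1}^Jv_l\,l=1,\qquad\sum_{l=1}^Jv_l\,l^i=0\quad(2\le i\le J).\tag{9}$$

**Two priors.** For each hypothesis $\xi\in\{\pm1\}$, we define a random $\pi_1$ on the two segments
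$$\{\ell a\,e_1+\sigma h\,e_2:|a|\le1\},\qquad\sigma\in\{\pm1\}.$$
Half of its mass is uniform on a fixed grid, with $N$ equally spaced points along each segment.

The other half is random. Independently for each side $\sigma$ and each $l\le J$, create a Poisson number of atoms with mean $N(1+\xi\sigma\delta v_l)$. Give each atom weight $l$ and an independent position $a\sim w_1$. Distribute the remaining mass in proportion to the weights. If there are no atoms, which has probability $o(1)$, use the grid instead.

By (9), the total weight on side $\sigma$ has mean $N(J(J+1)/2+\xi\sigma\delta)$. Its variance is $O(N)=o(N^2\delta^2)$. By Chebyshev's inequality, there is an event $\mathcal G$ of probability $1-o(1)$ on which the total weight is $(1+o(1))NJ(J+1)$ and the mean of $\pi_1$ is
$$O(\ell)\,e_1+(1+o(1))\frac{\xi h\delta}{J(J+1)}\,e_2.$$
Define
$$\kappa=\frac{ph}{(1-p)\,b\,J(J+1)},\qquad z^\xi=e_1-\xi\kappa\delta\,e_2.$$
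On $\mathcal G$, for large $T$, the problem $(1-p)\pi_0+p\pi_1$ satisfies
$$|\mu|\ge b/2,\qquad|x^*-z^\xi|\le\kappa\delta/2.\tag{10}$$

**The mass condition.** On $\mathcal G$, every atom $c$ has mass $\Omega(1/N)$. For $r\le2\ell$, the ball $B(c,r)$ also contains at least $\lfloor r(N-1)/(2\ell)\rfloor$ grid points. Its mass is therefore at least a constant times
$$\max\{1/N,\ r/\ell\}\ge N^{-(1-s')}(r/\ell)^{s'}=r^{s'}.$$
As $s'<s$ and $\ell\to0$, the mass exceeds $r^s/p$ for large $T$. For $r>2\ell$, the ball contains a whole segment and has mass at least $1/4$. So part 1 holds on $\mathcal G$.

**Repeated atoms.** We generate the draws from the random half of $\pi_1$ as follows. Put $\theta=T/N$. For each atom of weight $l$, independently make a Poisson number of copies with mean $l\theta$. List all the copies in uniformly random order.

Given the atoms, this list is an independent sample from their normalized weights, of independent Poisson length. Its length is at least $T$ with probability $1-o(1)$. On each round, we draw from $\pi_0$ with probability $1-p$, draw from the grid with probability $p/2$, and otherwise take the next entry of the list. If the list runs out, we use fresh draws.

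Now average over the prior. By Poisson marking, the numbers of atoms on side $\sigma$ with exactly $j$ copies are independent Poisson variables, with means
$$\Lambda_{\sigma,j}=N\sum_{l=1}^J(1+\xi\sigma\delta v_l)\,e^{-l\theta}\frac{(l\theta)^j}{j!}.$$
The positions of these atoms are independent with law $w_1$.

For $j\ge2$, expand the part depending on $\xi$ in powers of $\theta$. By (9), all powers up to $J$ vanish. Thus
$$N\sum_{j\ge2}\Big|\sum_lv_l\,e^{-l\theta}\frac{(l\theta)^j}{j!}\Big|\le N\sum_l|v_l|\sum_{i>J}\frac{(2l\theta)^i}{i!}=O(T\theta^J)=o(1).$$
Two Poisson laws differ in total variation by at most the difference of their means. So, at a cost of $o(1)$ in total variation, we may generate all repeated atoms with $\delta$ replaced by zero.

For $j=1$, we have $\Lambda_{\sigma,1}=\Lambda(1+\xi\sigma\delta')$, where $\Lambda$ and $\delta'$ depend on neither $\xi$ nor $\sigma$, and $|\delta'|\le\delta$ for large $T$. The number of atoms with a single copy thus has the same law under both hypotheses. Given this number, their sides are independent signs with mean $\xi\delta'$.

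Let $Q_\xi$ be the process obtained by making this replacement, and by using zero costs if the list runs out. Its cost sequence is within $o(1)$ in total variation of the true cost sequence under prior $\xi$.

Let $Z$ record all the randomness in $Q_\xi$, including the learner's, except for the sides and positions of the single-copy atoms. The law of $Z$ does not depend on $\xi$. Given $Z$, each round either has a known cost vector, or has the cost vector $\ell a\,e_1+\sigma h\,e_2$, where $a\sim w_1$ and the sign $\sigma$ of mean $\xi\delta'$ are fresh and independent.

**Information per round.** Suppose the learner plays $x$ on a round of the second kind. Write $x^{(1)},x^{(2)}$ for its first two coordinates. If $x^{(1)}\ge1/2$, let $f_\pm$ be the densities of $\ell ax^{(1)}\pm hx^{(2)}$. Bounding relative entropy by $\chi^2$-divergence, the divergence between the two laws of the observation is at most
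$$4\delta^2\int\frac{(f_+-f_-)^2}{f_++f_-}\le8\delta^2\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le2I\delta^2\Big(\frac{2hx^{(2)}}{\ell x^{(1)}}\Big)^2.$$
The last step uses $\int((\sqrt{w_1})')^2=I/4$.

If $x^{(1)}<1/2$, then $|x-e_1|>1/2$, and revealing $\sigma$ bounds the divergence by $C\delta^2$. In both cases it is at most
$$C\delta^2\ell^{-2}\,|x-e_1|^2.\tag{11}$$

**Regret.** Define the events
$$F_\xi=\Big\{\sum_{t=1}^T|x_t-z^\xi|^2<T\kappa^2\delta^2\Big\}.$$
By the triangle inequality, $F_+$ and $F_-$ are disjoint, and on either of them $\sum_t|x_t-e_1|^2<4T\kappa^2\delta^2$.

Stop the learner just before any play that would take the last sum above this bound. Both events are determined by $Z$ and the stopped transcript. By (11) and the chain rule, the divergence between the two laws of these data is
$$O(T\delta^4/\ell^2)=O(1/\ln^2T).$$
Pinsker's inequality gives $Q_+(F_+)+Q_-(F_-)\le1+o(1)$.

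Returning to the true process, there is a hypothesis $\xi$ under which $\mathcal G\setminus F_\xi$ has probability at least $1/3$. On that event, (1) and (10) imply
$$R_T=\frac{|\mu|}2\sum_t|x_t-x^*|^2\ge\frac{b\kappa^2}{16}\,T\delta^2.$$
So some realization of $\pi_1$ in $\mathcal G$ has $\mathbb ER_T\ge b\kappa^2T\delta^2/48$. This exceeds $T^\gamma$ for large $T$, which proves part 2. $\square$

### 7.2 Proof of Theorem 3.5

Put $d=n-1$ and $\theta=\sqrt d/(4\sqrt{IT})$. Draw $\nu$ uniformly from $[-\theta,\theta]^d$, and let $\pi$ be the law of $(a/2,\nu)$ with $a\sim w_1$. Since $|\nu|\le1/2$, its support is a segment in $\Theta$. The decision $(1,z_t)$ has observed cost $a_t/2+\nu\cdot z_t$ and regret $|\nu|+\nu\cdot z_t$.

The score of the transcript with respect to $\nu_i$ is
$$U_i=-2\sum_t\frac{w_1'}{w_1}(a_t)\,z_{t,i}.$$
Its terms are martingale differences, so $\sum_i\mathbb E_\nu U_i^2\le4IT$. The likelihood is smooth in $\nu$, and hence $\partial_i\mathbb E_\nu z_{t,i}=\mathbb E_\nu[z_{t,i}U_i]$. Integrating by parts against the uniform prior and applying Cauchy–Schwarz,
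$$|\mathbb E\,\nu\cdot z_t|=\Big|\sum_i\mathbb E\Big[\frac{\theta^2-\nu_i^2}2\,z_{t,i}U_i\Big]\Big|\le\theta^2\sqrt{IT}=\frac{\theta\sqrt d}4.$$
On the other hand, $\mathbb E|\nu|\ge d^{-1/2}\sum_i\mathbb E|\nu_i|=\theta\sqrt d/2$. The regret averaged over $\nu$ is therefore at least
$$\frac{T\theta\sqrt d}{4}=\frac{d\sqrt T}{16\sqrt I},$$
and some $\nu$ attains this bound. $\square$
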